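\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wt}{\widetilde}

\title{A Simple Algorithm for Kernel Matrix-Vector Multiplication\\
Under Sparsity Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $K$ be the Gaussian kernel matrix of $n$ queries and $n$ keys in $\R^d$, and suppose that its entries sum to $O(n)$. Indyk, Kapralov, Sheth and Wagner showed that, for any vector $x$, the product $Kx$ can be approximated to within $\epsilon\|x\|_2$ in time $\wt O(dn^{1.89}/\epsilon^2)$. Their proof relies on near-optimal locality sensitive hashing and on a data structure for kernel density estimation. We give a short proof that needs neither. We sparsify $x$ by sampling, sparsify $K$ by hashing with one-bit random Fourier features, and combine the two so that their errors multiply. The analysis is elementary and self-contained, and it improves the running time to $O(dn^{1.86}/\epsilon)$.
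\end{abstract}

\section{Introduction}
Many learning algorithms spend most of their time multiplying a kernel matrix by a vector. In the Gaussian case the input consists of queries $q_1,\dots,q_n\in\R^d$, keys $k_1,\dots,k_n\in\R^d$, a bandwidth $\sigma>0$ and a vector $x\in\R^n$. The desired output is $Kx$, where
\[
K_{ij}=e^{-\|q_i-k_j\|_2^2/2\sigma^2}\qquad\text{for } 1\le i,j\le n.
\]
Kernel density estimation (KDE) at the $n$ queries is a special case, and the problem is closely tied to computing attention in transformers \citep{kdeformer,iksw}.

Evaluating every entry of $K$ costs $O(n^2d)$, and fine-grained complexity suggests that a quadratic dependence on $n$ is needed for high precision on worst-case inputs \citep{bis}. One therefore looks for approximation algorithms that exploit the structure of the matrices met in applications.

\subsection{Our Results}
We work in the model of \citet{iksw}, who proposed the following assumption and tested it on matrices derived from language models.
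\begin{equation}\tag{A}\label{eq:A}
\parbox{0.85\linewidth}{Call the $n$ largest entries of $K$ its \emph{head} and the other entries its \emph{tail}. The sum of the tail is at most $c$ times the sum of the head, for a constant $c$.}
\end{equation}
Their main result (Theorem 1.1 of that paper) says that, under \eqref{eq:A}, a vector $y$ with $\|Kx-y\|_2\le\epsilon\|x\|_2$ can be found with probability $0.99$ in time $\wt O(dn^{1.89}/\epsilon^2)$. We give a simpler proof, which also yields a slightly better bound.

\begin{theorem}\label{thm:main}
Suppose that $K$ satisfies \eqref{eq:A}. For every $x\in\R^n$ and $\epsilon\in(0,1]$, Algorithm~\ref{alg:main} \textsc{SimpleKMV} runs in time $O(dn^{1.86}/\epsilon)$ and, with probability at least $0.99$, returns a vector $y$ such that $\|Kx-y\|_2\le\epsilon\|x\|_2$.\footnote{A constant $\epsilon>1$ is covered by the case $\epsilon=1$. As in \citet{iksw}, the failure probability can be lowered to $\delta$ at the cost of a factor $O(\log(1/\delta))$, and the value of $c$ need not be known. Appendix~\ref{app:extensions} proves both facts.}
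\end{theorem}

The proof, given in Section~\ref{sec:algorithm}, differs from the original in three ways.
\begin{itemize}
\item It imports no theorem about hashing or KDE. The collision probability of our hash has an exact formula that takes a few lines to derive.
\item It has no thresholds or scales. Entries of $x$ and $K$ are never classified as heavy or light, or grouped by magnitude.
\item It bounds the error by a single expectation. All rows share one sample of $x$, so there are no per-row variance estimates, medians of means or union bounds over rows.
\end{itemize}

\subsection{Related Work}
Locality sensitive hashing (LSH) \citep{im} was brought to high-dimensional kernel computation by \citet{cs}, and \citet{ckns} improved their bounds for Gaussian KDE. Using such data structures, \citet{bimw} and later \citet{ssx} obtained subquadratic matrix-vector products with error $\epsilon\|Kx\|_2$. These algorithms require $x$ to be non-negative.

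The closest work is \citet{iksw}, which contains the only earlier proof of their theorem that we know. That proof first removes the very large and very small coordinates of $x$. It then recovers all entries $K_{ij}\ge n^{-1/3}$ with the LSH of \citet{ai}, counting spurious collisions scale by scale. Finally, it samples the remainder of each row at a rate specific to that row. To find the rates, it groups the coordinates of $x$ by magnitude and builds the KDE structure of \citet{ckns} for every group. We keep their general plan, in which hashing selects entries to treat exactly and sampling accounts for the others.

Our ingredients also have precedents. Sampling in proportion to squared magnitude is a standard tool of randomized linear algebra \citep{fkv,dkm}. \citet{hyper} used it to remove KDE from the attention algorithm of \citet{kdeformer}; their guarantee assumes a mask of large entries, together with conditions on column norms and row sums. The idea of correcting an unbiased estimator on the pairs found by LSH, so that only missed pairs contribute variance, appears in Scatterbrain \citep{scatterbrain}.

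Our hash is built from the random Fourier features of \citet{rr}. \citet{rl} turned each feature into a bit by comparing it with a random threshold common to all points. We instead round independently at each point, which is the one-bit case of the stochastic rounding of \citet{zmdr}. Concatenating bits and repeating is the usual LSH scheme of \citet{im}. What we add is the two-sided bound of Lemma~\ref{lem:hash}, and the observation that this bound and one variance computation prove the whole theorem.

\subsection{Overview of our Techniques}
Multiplication is cheap when either the vector or the matrix is sparse. We therefore construct a sparse approximation of each, with one parameter $T\approx n^{0.855}/\epsilon$ controlling both.

\medskip\noindent\textbf{Sparsifying $x$:} We sample about $T$ coordinates of $x$ and rescale them. This gives an unbiased estimate $\wt x$ whose coordinates are independent and have variance at most $\|x\|_2^2/T$.

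\medskip\noindent\textbf{Sparsifying $K$:} We give each query and each key a short random label, and repeat this $T$ times. The matrix $\wt K$ retains the entry $K_{ij}$ if the labels of $q_i$ and $k_j$ ever agree, and is zero elsewhere. It has $O(nT)$ non-zero entries in expectation, and larger entries are more likely to be retained.

\medskip\noindent\textbf{Combining the two:} We output $y=K\wt x+\wt K(x-\wt x)$. Each of the two products has a sparse factor, and
\begin{equation}\label{eq:identity}
Kx-y=(K-\wt K)(x-\wt x).
\end{equation}
Thus the two errors multiply, and neither approximation has to reach the target accuracy alone.

\section{Preliminaries and Notation}
We write $\|K\|_1=\sum_{i,j}K_{ij}$, and $\|R\|_F^2=\sum_{i,j}R_{ij}^2$ for any matrix $R$. The notation $\wt O(\cdot)$ hides powers of $\log n$, and implied constants may depend on $c$. We exclude the trivial cases $n=1$ and $x=0$. Arithmetic on reals, evaluating an elementary function, and drawing a uniform or Gaussian number each take unit time. In particular, an entry of $K$ costs $O(d)$.

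The only fact we need about Gaussians is their characteristic function:
\begin{equation}\label{eq:gauss}
\E\cos\langle g,v\rangle=e^{-s^2\|v\|_2^2/2}\qquad\text{for } g\sim N(0,s^2I_d)\text{ and } v\in\R^d.
\end{equation}

\section{Algorithm}\label{sec:algorithm}
We state one lemma for each sparsification step and then deduce Theorem~\ref{thm:main}. The two lemmas are proved in Appendix~\ref{app:proofs}. Like \citet{iksw}, we use \eqref{eq:A} only to bound $\|K\|_1$. The head of $K$ sums to at most $n$, so
\begin{equation}\label{eq:mass}
\|K\|_1\le Cn,\qquad\text{where } C=1+c.
\end{equation}

\subsection{Sparsifying $x$}
\begin{definition}\label{def:sample}
Given an integer $T\ge1$, let $\pi_j=\min\{1,\,Tx_j^2/\|x\|_2^2\}$. Independently for each $j$, set $\wt x_j=x_j/\pi_j$ with probability $\pi_j$, and $\wt x_j=0$ otherwise.
\end{definition}

The expected number of non-zero coordinates of $\wt x$ is $\sum_j\pi_j\le T$. The first lemma bounds the error caused by using $\wt x$ in place of $x$.

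\begin{lemma}\label{lem:sample}
For every fixed $R\in\R^{n\times n}$ we have $\E\|R(x-\wt x)\|_2^2\le\|R\|_F^2\,\|x\|_2^2/T$.
\end{lemma}

\subsection{Sparsifying $K$}
\begin{definition}\label{def:hash}
Let $m=\lceil\log_{3/2}n\rceil$. A \emph{round of hashing} gives each query and each key a label in $\{-1,1\}^m$ by doing the following independently for $t=1,\dots,m$.
\begin{enumerate}
\item Draw $g\sim N\big(0,\frac{1}{m\sigma^2}I_d\big)$ and, independently, a uniform $u\in[0,2\pi]$.
\item For each of the $2n$ input points $v$, toss a separate, independent $\pm1$ coin with mean $\cos(\langle g,v\rangle+u)$. The outcome is the $t$-th sign in the label of $v$.
\end{enumerate}
The pair $(i,j)$ \emph{collides} if $q_i$ and $k_j$ receive the same label.
\end{definition}

\begin{lemma}\label{lem:hash}
In one round, $(i,j)$ collides with probability $p_{ij}=\big(\frac12+\frac14K_{ij}^{1/m}\big)^m$. Consequently,
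\[
\tfrac34\,n^{-0.71}K_{ij}\;\le\;p_{ij}\;\le\;K_{ij}+\tfrac1n .
\]
\end{lemma}

The lower bound will control the error, and the upper bound will control the running time.

\subsection{Combining the two}
Algorithm~\ref{alg:main} lists the steps of the procedure that we now analyze.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $T=\lceil20\sqrt C\,n^{0.855}/\epsilon\rceil$. Run $T$ independent rounds of hashing. Set $\wt K_{ij}=K_{ij}$ if $(i,j)$ collides in some round, and $\wt K_{ij}=0$ otherwise. Draw $\wt x$ independently of $\wt K$, and let $y=K\wt x+\wt K(x-\wt x)$.

\emph{Error.} The pair $(i,j)$ never collides with probability $(1-p_{ij})^T\le e^{-Tp_{ij}}\le1/(Tp_{ij})$. The lower bound of Lemma~\ref{lem:hash} and \eqref{eq:mass} give
\[
\E\|K-\wt K\|_F^2\le\sum_{i,j}\frac{K_{ij}^2}{Tp_{ij}}\le\frac{4n^{0.71}}{3T}\,\|K\|_1\le\frac{4Cn^{1.71}}{3T}.
\]
Condition on $\wt K$, apply Lemma~\ref{lem:sample} with $R=K-\wt K$, and average over $\wt K$. By \eqref{eq:identity},
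\[
\E\|Kx-y\|_2^2\le\frac{4Cn^{1.71}}{3T^2}\,\|x\|_2^2\le\frac{\epsilon^2\|x\|_2^2}{300}.
\]

\emph{Time.} In each round we compute the labels and sort them in time $O(dn\log n)$. The colliding pairs can then be listed in constant time each. By the upper bound of Lemma~\ref{lem:hash}, the expected number of collisions over all rounds is at most $T(\|K\|_1+n)=O(nT)$. Each collision costs $O(d+\log n)$, to evaluate the entry and to discard repeats with a search tree. This also pays for the product $\wt K(x-\wt x)$. The product $K\wt x$ involves at most $T$ columns of $K$ in expectation, each costing $O(dn)$. The expected total time is therefore
\[
O(dnT\log n)=O(dn^{1.86}/\epsilon).
\]

We stop and return $0$ if the time exceeds $300$ times this bound. By Markov's inequality, this event and the event $\|Kx-y\|_2>\epsilon\|x\|_2$ each have probability at most $1/300$. Hence the algorithm fails with probability at most $2/300<0.01$.
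\end{proof}

\begin{algorithm}[H]
\caption{\textsc{SimpleKMV} (run with the time limit set in the proof)}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} The points $q_i$ and $k_j$, the bandwidth $\sigma$, the vector $x$, the accuracy $\epsilon$, and $C$ from \eqref{eq:mass}.
\STATE \textbf{Output:} An approximation $y$ of $Kx$.
\STATE Set $T=\lceil20\sqrt C\,n^{0.855}/\epsilon\rceil$ and draw $\wt x$ as in Definition~\ref{def:sample}.
\STATE Run $T$ rounds of hashing as in Definition~\ref{def:hash}.
\STATE Let $\wt K$ equal $K$ on the pairs that collided, and $0$ elsewhere.
\STATE Return $y=K\wt x+\wt K(x-\wt x)$.
\end{algorithmic}
\end{algorithm}

\section{Conclusion}
We have derived the theorem of \citet{iksw} from one variance bound and one collision probability, with a modest gain in the dependence on both $n$ and $\epsilon$.

The geometry of the points enters only through Lemma~\ref{lem:hash}. We chose the hash for its short analysis and did not optimize the exponent. As in the original theorem, the guarantee depends on a bound on $\|K\|_1$, and we refer to the experiments of \citet{iksw} for evidence on when such a bound holds.

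\appendix
\section{Appendix}
\subsection{Full Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
If $\pi_j$ is $0$ or $1$, then $\wt x_j=x_j$. Otherwise $\wt x_j$ has mean $x_j$ and variance at most $x_j^2/\pi_j=\|x\|_2^2/T$. The coordinates of $x-\wt x$ are independent with mean zero, so the cross terms vanish and
\[
\E\|R(x-\wt x)\|_2^2=\sum_{i,j}R_{ij}^2\operatorname{Var}(\wt x_j)\le\|R\|_F^2\,\|x\|_2^2/T.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hash}]
Let $a$ and $b$ be the $t$-th signs of $q_i$ and $k_j$. They are independent given $g$ and $u$, so
\begin{align*}
\E[ab]&=\E\big[\cos(\langle g,q_i\rangle+u)\cos(\langle g,k_j\rangle+u)\big]\\
&=\tfrac12\,\E\cos\langle g,q_i-k_j\rangle+\tfrac12\,\E\cos(\langle g,q_i+k_j\rangle+2u).
\end{align*}
The first term is $\frac12K_{ij}^{1/m}$ by \eqref{eq:gauss}, and the second is zero because $u$ is uniform. Hence $a=b$ with probability $\frac12(1+\E[ab])=\frac12+\frac14K_{ij}^{1/m}$. The $m$ positions are independent, which proves the formula for $p_{ij}$.

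For the lower bound, $K_{ij}^{1/m}\le1$ gives $p_{ij}\ge(3/4)^mK_{ij}$. Moreover $(3/4)^m\ge\frac34n^{-0.71}$, since $m\le1+\log_{3/2}n$ and $\log_{3/2}(4/3)=0.7095\ldots<0.71$.

For the upper bound, convexity of $z\mapsto z^m$ on $[0,\infty)$ and $(2/3)^m\le1/n$ give
\[
p_{ij}=\Big(\tfrac34\cdot\tfrac23+\tfrac14\cdot K_{ij}^{1/m}\Big)^m\le\tfrac34\big(\tfrac23\big)^m+\tfrac14K_{ij}\le\tfrac1n+K_{ij}.\qedhere
\]
\end{proof}

\subsection{Two Routine Extensions}\label{app:extensions}
The following standard arguments justify the footnote to Theorem~\ref{thm:main}. The proof of the theorem does not use them.

\medskip\noindent\textbf{Failure probability $\delta$:} Run the algorithm independently $r=\lceil9\ln(1/\delta)\rceil$ times with accuracy $\epsilon/2$, and let $y$ be the coordinate-wise median of the outputs. By Hoeffding's inequality, more than $r/4$ runs fail with probability at most $e^{-2(0.24)^2r}\le\delta$. Suppose that at most $r/4$ fail. In each coordinate, at least $r/2$ runs err by at least as much as $y$ does, and at least $r/4$ of those runs are successful. Summing squared errors over all coordinates and all successful runs gives $\frac r4\|Kx-y\|_2^2\le r(\epsilon/2)^2\|x\|_2^2$, that is, $\|Kx-y\|_2\le\epsilon\|x\|_2$.

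\medskip\noindent\textbf{Unknown $c$:} Let $\mu=\|K\|_1/n$. The proof works for any $C$ with $\max\{1,\mu\}\le C=O(1)$. Let $Z$ be $n$ times the average of $300n$ independent, uniformly chosen entries of $K$, which takes time $O(dn)$ to compute. Then $\E Z=\mu$, and $\operatorname{Var}Z\le\mu/300$ because $K_{ij}^2\le K_{ij}$. By Chebyshev's inequality, $|Z-\mu|\le\sqrt\mu\le(\mu+1)/2$ except with probability $1/300$. When this holds, $C=2Z+1$ satisfies $\max\{1,\mu\}\le C\le3\mu+2=O(1)$. With this choice of $C$, the error and time bounds of Theorem~\ref{thm:main} hold together with probability at least $1-3/300=0.99$. To combine the two extensions, replace $Z$ by the median of $O(\log(1/\delta))$ independent copies.

\end{document}
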